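# When is a networked top-$k$ decision final? The settling time of distributed quantile inference over noisy links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that run two-time-scale quantile inference over Gaussian links, where each agent claims a top-$k$ measurement whenever its measurement exceeds its current estimate. These decisions can become permanently correct only at the quantile level $1-k/n$, which earlier analyses exclude. We determine the tail exponent of the time $T$ at which this happens, for every connected graph and all step-size exponents $1/2<\tau_2<\tau_1\le1$. On the line $2\tau_2-\tau_1=1/2$, the exponent is given by a zero of a parabolic cylinder function and varies continuously with the noise level. We also find the limit law of $T$ as the gap $\Delta$ between the $k$-th and $(k+1)$-th measurements vanishes. The best order for this rule is $\Delta^{-4}$, attained at $(\tau_1,\tau_2)=(1,3/4)$.

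## 1. Introduction

Sensor scheduling, client selection and leader election all ask a network to single out the agents holding the $k$ largest of $n$ numbers. The output is one bit per agent, and the relevant running time is the round after which no bit is ever wrong again. We call it the *settling time*.

Consider agents that store one real number each and exchange it over noisy links. Zhang and Vasconcelos (2023) proved that a two-time-scale subgradient method drives every estimate almost surely to the sample $p$-quantile, provided that $np$ is not an integer. The limit is then a data point, and the decision of the agent holding it oscillates. Their experiments remove the oscillation by lowering all thresholds by $0.5$, which works because the data are integers. We ask what happens with no such correction and no knowledge of the spacing of the data. This forces the excluded level $p=1-k/n$. *How long does the algorithm then take to settle?*

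The level $1-k/n$ is familiar from noiseless $k$-winners-take-all dynamics (Wang, 2010; see Zhang et al., 2020, for a distributed model). For noisy links, Lee et al. (2018) set it aside, remarking that the estimate can be any point between two consecutive data. Zhang and Vasconcelos (2024) bound the iteration complexity of top-$k$ selection by a smoothed method, but their links are noiseless and both the smoothing and the threshold use the gap. We know of no earlier result on the law of the settling time over noisy links. We obtain its exact tail exponent and its small-gap limit, for an algorithm that knows nothing about the gap.

Our analysis shows that the network behaves like a Brownian motion between two moving walls, whose positions are electrical potentials of the graph. Several ideas have precedents. Pemantle (1991) decided whether an urn process can converge to a point by comparing its deterministic approach with the remaining noise. Burdzy et al. (2003) showed that a fast wall can give reflected Brownian motion an atom. Exponents for square-root boundaries go back to Breiman (1967) and Uchiyama (1980). Our backward description of the limit is in the spirit of the formulas for two-sided reflection of Kruk et al. (2007) and Burdzy et al. (2009). The main work here is to reduce the discontinuous $n$-dimensional recursion to these objects, with an exceptional probability smaller than every power of time and uniformly in the gap.

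## 2. Problem setup

Let $\mathcal G=([n],\mathcal E)$ be a connected undirected graph with neighborhoods $\mathcal N_i$, maximal degree $d_{\max}$, Laplacian $L$ and spectral gap $\lambda_2$. Agent $i$ holds $z_i\in\mathbb R$, and the data are distinct. Fix $1\le k<n$. Let $S$ be the set of agents with the $k$ largest data, and let $a\in S$ and $b\notin S$ hold the $k$-th and $(k+1)$-th largest. The gap is $\Delta=z_a-z_b$.

Quantile inference minimizes $\sum_i\rho_p(z_i-x)$ over $x$, where $\rho_p(r)=\max\{pr,(p-1)r\}$. For $p=1-k/n$ the minimizers form the interval $[z_b,z_a]$, and every interior point separates $S$ from its complement.

**Assumption 1.** The link noises $v_{ji}(t)$ are independent $N(0,\sigma^2)$ variables over ordered links and rounds, with $\sigma>0$. The step sizes are
$$\alpha(t)=\alpha_0t^{-\tau_1},\qquad \beta(t)=\beta_0t^{-\tau_2},\qquad \alpha_0,\beta_0>0,\qquad \tfrac12<\tau_2<\tau_1\le1.$$

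Write $v_i(t)=\sum_{j\in\mathcal N_i}v_{ji}(t)$. A bar denotes the average of the coordinates of a vector, so $\bar v(t)$ has variance $\bar\sigma^2=\sigma^2\sum_i|\mathcal N_i|/n^2$. Two exponents will compete:
$$\mu=\tau_1-\tau_2,\qquad \gamma=\tau_2-\tfrac12 .$$
The exponent $\gamma$ measures the noise that is still to come, whose variance is
$$V(t)=\bar\sigma^2\sum_{s\ge t}\beta^2(s)\sim\frac{\bar\sigma^2\beta_0^2}{2\gamma}\,t^{-2\gamma}.$$

The exponent $\mu$ measures the bias between agents. Let $L^+$ be the pseudoinverse of $L$, let $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$, and put $u^{(j)}=(L^+)^j\mathbf 1_S$ for $j\ge1$. The vector $u=u^{(1)}$ is the potential produced by injecting a unit current at each agent of $S$ and withdrawing it uniformly. Define
$$\mu_j=\mu+(j-1)(1-\tau_2),\qquad \theta_1=\alpha_0/\beta_0,\qquad\theta_{j+1}=\theta_j\mu_j/\beta_0 .$$
Let $j_i$ be the least $j\geq 1$ with $u_i^{(j)}\ne0$. It exists because $\Pi$ is a linear combination of positive powers of $L^+$ and $(\Pi\mathbf 1_S)_i\neq0$. The *bias* of agent $i$ is
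$$\psi_i(t)=\theta_{j_i}u_i^{(j_i)}t^{-\mu_{j_i}},$$
which is simply $u_i\alpha(t)/\beta(t)$ when $u_i\ne0$. Finally, define the *margins*
$$c_a=\lim_{t\to\infty}\frac{\psi_a(t)}{\sqrt{V(t)}},\qquad c_b=-\lim_{t\to\infty}\frac{\psi_b(t)}{\sqrt{V(t)}},\qquad c=\min\{c_a,c_b\}\in[-\infty,\infty].$$

## 3. Distributed algorithm and main results

We use the algorithm of Lee et al. (2018) and Zhang and Vasconcelos (2023), with rounds numbered from $1$ and $w(1)=z$. In round $t$, agent $i$ sends $w_i(t)-\alpha(t)g_i(t)$, where $g_i(t)=\mathbf 1(w_i(t)\ge z_i)-p$, and then averages with the noisy messages it receives:
$$w(t+1)=\big(I-\beta(t)L\big)\big(w(t)-\alpha(t)g(t)\big)+\beta(t)v(t).\tag{1}$$
Agent $i$ claims membership in $S$ when $w_i(t)<z_i$. Its error and the settling time are
$$e_i(t)=\mathbf 1(w_i(t)<z_i)-\mathbf 1(i\in S),\qquad T=\inf\{t: e(s)=0\text{ for all }s\ge t\}.$$

If $p\ne1-k/n$, then $T=\infty$ almost surely. Indeed, after a finite $T$ the average $\bar w$ would have the non-summable drift $(p-1+k/n)\alpha(t)$ and diverge, while $\Pi w(t)\to0$ by Lemma 3(i) and (iii). All agents would then make the same claim. **From now on, $p=1-k/n$.**

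For real $x$, let $\nu(x)$ be the smallest $\nu>0$ with $D_\nu(x)=0$, where $D_\nu$ is the parabolic cylinder function. The function $\nu$ increases continuously from $\nu(-\infty)=0$ through $\nu(0)=1$ to $\nu(\infty)=\infty$ (Lemma 4).

**Theorem 1 (tail of the settling time).** *Under Assumption 1, all $w_i(t)$ converge almost surely to a common random limit $W\in[z_b,z_a]$, and*
$$\lim_{t\to\infty}\frac{\log\mathbf P(T>t)}{\log t}=-\gamma\,\nu(c).$$
*Moreover, $\mathbf P(T=\infty)>0$ if and only if $c=-\infty$.*

The second result needs one more object. For finite $c_a,c_b$ and a standard Brownian motion $B$, define
$$U(x)=1+B(x)-c_a\sqrt x,\qquad \Lambda(x)=B(x)+c_b\sqrt x .$$
Let $x^*$ be the first $x$ with $\min_{[0,x]}U=\max_{[0,x]}\Lambda$, and let $\omega$ be this common value. Let $\zeta$ be the first time at which $U$ or $\Lambda$ equals $\omega$.

**Theorem 2 (small gaps).** *Under Assumption 1, let $z_b=z_a-\Delta$ and $\Delta\downarrow0$, with everything else fixed.*

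*(a) If $\mu\ge\gamma$, then $0<\zeta<\infty$ almost surely, and in distribution*
$$\Big(\Delta^{1/\gamma}\,T,\ \frac{W-z_b}{\Delta}\Big)\longrightarrow\Big(\Big(\frac{\bar\sigma^2\beta_0^2}{2\gamma\zeta}\Big)^{1/(2\gamma)},\ \omega\Big).$$
*If $\mu>\gamma$, then on every graph $\omega$ is uniform on $[0,1]$ and*
$$\mathbf P(\zeta>x)=\frac8{\pi^2}\sum_{m=1,3,5,\dots}\frac{e^{-m^2\pi^2x/2}}{m^2}.\tag{2}$$

*(b) If $\mu<\gamma$ and $u_a>0>u_b$, then $\Delta^{1/\mu}\,T\to\big(\alpha_0(u_a-u_b)/\beta_0\big)^{1/\mu}$ in probability.*

*(c) If $\mu<\gamma$ and $u_a,u_b$ are nonzero with any other pair of signs, then $\mathbf P(T=\infty)\to1$.*

The table summarizes both theorems when $u_au_b\ne0$. Here $\chi=\alpha_0\sqrt{2\gamma}/(\beta_0^2\bar\sigma)$.

| Regime | Margin $c$ | $\mathbf P(T>t)$ | Order of $T$ as $\Delta\to0$ |
|---|---|---|---|
| $2\tau_2-\tau_1<\frac12$ | $0$ | $t^{-\gamma+o(1)}$ | $\Delta^{-1/\gamma}$ |
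| $2\tau_2-\tau_1=\frac12$ | $\chi\min\{u_a,-u_b\}$ | $t^{-\gamma\nu(c)+o(1)}$ | $\Delta^{-1/\gamma}$ |
| $2\tau_2-\tau_1>\frac12$, $u_a>0>u_b$ | $+\infty$ | below every power | $\Delta^{-1/\mu}$ |
| $2\tau_2-\tau_1>\frac12$, other signs | $-\infty$ | positive limit | infinite |

Since $\mu+\gamma=\tau_1-\frac12\le\frac12$, the best order in the last column is $\Delta^{-4}$, and it is attained only at $(\tau_1,\tau_2)=(1,3/4)$. This pair, a standard choice for decentralized gradient descent over noisy links (Chen et al., 2026), lies exactly on the critical line. In the first row $T$ is finite almost surely, but its mean is always infinite.

## 4. Settling time analysis

### 4.1 Reduction to a noiseless recursion with moving data

Let $Q(t)=I-\beta(t)L$ and $\Phi(t,s)=Q(t-1)\cdots Q(s)$. Fix $t_*\ge2$ with $\beta(t_*)\le1/(2d_{\max})$, so that $Q(t)$ is doubly stochastic for $t\ge t_*$. Vector inequalities and minima are taken coordinatewise.

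For $t\ge2$ let $R(t)=\sum_{s\ge t}\beta(s)\bar v(s)$. By inserting independent Brownian bridges, we write $R(t)=B(V(t))$ for a standard Brownian motion $B$. Its restriction to $[0,V(t)]$ is independent of $v(1),\dots,v(t-1)$.

Set $h(2)=\xi(2)=0$ and
$$h(t+1)=Q(t)\big(h(t)+\alpha(t)\Pi\mathbf 1_S\big),\qquad \xi(t+1)=Q(t)\xi(t)+\beta(t)\Pi v(t).$$
Define
$$\phi(t)=h(t)+\xi(t)-R(t)\mathbf 1,\qquad y(t)=w(t)-\phi(t),\qquad Z(t)=z-\phi(t).$$
The process $\phi$ does not involve $v(1)$, and it depends on the data only through $S$. Since $-g(t)=\Pi\mathbf 1_S+e(t)$, recursion (1) becomes
$$y(t+1)=Q(t)\big(y(t)+\alpha(t)e(t)\big),\qquad e_i(t)=\mathbf 1\big(y_i(t)<Z_i(t)\big)-\mathbf 1(i\in S).\tag{3}$$

Put $\kappa_0=\min\{\mu,\gamma\}$ and $\kappa_i=\min\{\mu_{j_i},\gamma\}\ge\kappa_0$. Fix $\rho\in(\tau_1-\kappa_0,1)$, and note that $\rho>\tau_2$. Let $\ell(t)=\lceil t^\rho\rceil$ and $t'=t+2\ell(t)$.

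We say that a statement holds *eventually* if it holds for all $t\ge\Theta$, where $\Theta$ is a random time **with all moments finite**. By Lemma 3, for every $\varepsilon>0$, eventually
$$|Z_i(t)-z_i-R(t)+\psi_i(t)|\le\varepsilon t^{-\kappa_i},\qquad |R(t)|\le t^{-\gamma}\log t,\qquad \max_{V(t')\le x\le V(t)}|B(x)-R(t)|\le\varepsilon t^{-\gamma}.\tag{4}$$

Changing all signs and replacing $S$ by its complement exchanges the roles of $a$ and $b$. It alters only the convention at $y_i=Z_i$, which no proof uses. We therefore prove one of each pair of symmetric statements.

Let $y^+=\max_iy_i$ and $y^-=\min_iy_i$.

**Lemma 1 (maximum principle).** *For $t_*\le s\le t$,*
$$y^+(t)\le\max\Big\{y^+(s),\max_{s\le q<t,\ i\notin S}\big(Z_i(q)+\alpha(q)\big)\Big\},$$
$$y^-(t)\ge\min\Big\{y^-(s),\min_{s\le q<t,\ i\in S}\big(Z_i(q)-\alpha(q)\big)\Big\}.$$

*Proof.* We have $e_i(q)>0$ only if $i\notin S$ and $y_i(q)\le Z_i(q)$. Multiplication by $Q(q)$ does not increase the largest coordinate. ∎

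The next lemma shows that the moving data act as walls. Let $Z^+=\max_{i\in S^c\cup\{a\}}Z_i$ and $Z^-=\min_{i\in S\cup\{b\}}Z_i$.

**Lemma 2 (walls).** *Let $\varepsilon>0$.*

*(a) Eventually $Z^-(t)-\varepsilon t^{-\kappa_0}\le y^-(t)\le y^+(t)\le Z^+(t)+\varepsilon t^{-\kappa_0}$. One random time serves any bounded family of datasets with the same $S,a,b$.*

*(b) For fixed data, eventually $Z_b(t)-\varepsilon t^{-\kappa_b}\le y^-(t)\le y^+(t)\le Z_a(t)+\varepsilon t^{-\kappa_a}$.*

*Proof.* Take $\kappa=\kappa_0$ in (a) and $\kappa=\kappa_a$ in (b). In case (b), eventually $Z^+=Z_a$. Put $\delta(t)=\varepsilon t^{-\kappa}/3$, $\eta=1/(8n)$ and $Y=y^+-Z^+$. In both cases (4) provides a time $\Theta_0\geq t_*$ with all moments finite such that, for $t\ge\Theta_0$,
$$|Z^+(s)-Z^+(t)|+\alpha(t)\le\eta\delta(t),\qquad t\le s\le t'.\tag{5}$$

Let $A(t)=\sum_{s=t}^{t+\ell(t)-1}\alpha(s)\sim\alpha_0t^{\rho-\tau_1}$. After increasing $\Theta_0$ by a constant, the following also hold for $t\ge\Theta_0$:

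- $A(t)\ge\delta(t)$ and $t'\le2t$;
- $\delta(t')/\delta(t)$ and $A(t')/A(t)$ are at least $1-\eta/2$;
- all entries of $\Phi(t',t+\ell(t))$ are at least $1/(2n)$, by Lemma 3(i).

**Part 1: one block.** Let $H=Z^+(t)+\eta\delta(t)$. By (5), $Z_i(s)+\alpha(s)\le H$ for $i\in S^c\cup\{a\}$ and $s\in[t,t']$. Lemma 1 gives $y^+(s)\le\max\{y^+(t),H\}$, and therefore
$$Y(s)\le\max\{Y(t),\eta\delta(t)\}+\eta\delta(t),\qquad t\le s\le t'.\tag{6}$$

Suppose that $Y(t)\ge\delta(t)$, and let $D=y^+(t)-H\ge Y(t)/2$. For $s\in[t,t']$ define the truncated deficits
$$f_i(s)=\min\{D,\ y^+(t)-y_i(s)\}\ge0,\qquad \tilde f_i(s)=\min\{D,\ y^+(t)-y_i(s)-\alpha(s)e_i(s)\}.$$
If $e_i(s)>0$, then $y_i(s)+\alpha(s)\le H$, so $\tilde f_i(s)=D$. Hence $\tilde f\ge f$. For agent $a$, either $e_a(s)=-1$ or $y_a(s)\le H$, and in both cases $\tilde f_a(s)\ge\min\{D,f_a(s)+\alpha(s)\}$.

By (3) and concavity of the truncation, $f(s+1)\ge Q(s)\tilde f(s)$. Summing coordinates,
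$$\mathbf 1^Tf(s+1)\ge\min\{D,\ \mathbf 1^Tf(s)+\alpha(s)\}.$$
Thus $\mathbf 1^Tf(t+\ell(t))\ge\min\{D,A(t)\}$. The second half of the block spreads this deficit to all agents:
$$f(t')\ge\Phi(t',t+\ell(t))\,f(t+\ell(t))\ge\tfrac1{2n}\min\{D,A(t)\}\,\mathbf 1 .$$
So $y^+$ falls by at least $2\eta\min\{Y(t),A(t)\}$. Together with (5), this gives
$$Y(t')\le Y(t)-\eta\min\{Y(t),A(t)\}\qquad\text{whenever }Y(t)\ge\delta(t).\tag{7}$$

**Part 2: iteration.** Let $t_0=\Theta_0$ and $t_{m+1}=t_m'$. If $Y(t_m)\le2\delta(t_m)$, then (6) or (7) gives $Y(t_{m+1})\le(2-\eta)\delta(t_m)\le2\delta(t_{m+1})$. By (6), $Y\le3\delta$ at all later times. It remains to bound the first such $t_m$.

By Lemma 1, $Y(t)\le K$ for all $t\ge t_*$, where
$$K=C\Big(1+\sum_{s<t_*}\|v(s)\|+\sup_s\|\phi(s)\|\Big)$$
and $C$ is uniform over bounded data. The Gaussian vectors $\phi(s)$ have bounded means and polynomially decaying variances. By a union bound, $K$ has all exponential moments.

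While $Y(t_m)>A(t_m)$, each block lowers $Y$ by at least $\eta A(t_m)\ge\frac12\eta\alpha_0\log(t_{m+1}/t_m)$. This phase ends at a time $\Theta_1\le2\Theta_0e^{2K/(\eta\alpha_0)}$, which has all moments.

Afterwards, while $Y>2\delta$, each block multiplies $Y$ by at most $1-\eta$. Hence $Y\le A$ persists, and $Y/\delta$ shrinks by at least the factor $(1-\eta)/(1-\eta/2)$. Initially $Y/\delta=O(\Theta_1)$, so $O(\log\Theta_1)$ blocks suffice. Each block at most doubles the time, so this phase ends by a fixed power of $\Theta_1$. ∎

### 4.2 Proof of Theorem 1

**Part 1: convergence.** Let $z_*=(z_a+z_b)/2$. By (4), eventually
$$Z_j(t)+\alpha(t)\le Z_b(t)+\alpha(t)<z_*<Z_a(t)-\alpha(t)\le Z_i(t)-\alpha(t),\qquad i\in S,\ j\notin S.\tag{8}$$
From then on, Lemma 1 shows that $\max\{y^+,z_*\}$ is nonincreasing and $\min\{y^-,z_*\}$ is nondecreasing. Since $y^+-y^-\to0$ by Lemma 3(iv), $y(t)$ converges to some $W\mathbf 1$. As $\phi(t)\to0$, so does $w(t)$. Lemma 2 gives $W\in[z_b,z_a]$.

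On $\{T\le t\}$ we have $W=\bar y(t)=\bar w(t)+R(t)$, where $R(t)\sim N(0,V(t))$ is independent of $w(t)$. Consequently
$$\mathbf P\big(T<\infty,\ W\in\{z_a,z_b\}\big)=0,\qquad \mathbf P(T\le t)\le\frac{\Delta}{\sqrt{2\pi V(t)}}.\tag{9}$$

**Part 2: upper bound.** We may assume $c>-\infty$. Fix a real $c'<c$, a number $\eta\in(0,1/2)$ and a small $\varepsilon>0$. Let $s_0=\lceil t^\eta\rceil$ and $s_1=\lfloor t^{1-\eta}\rfloor$. Outside an event of probability smaller than every power of $t$, the estimates (4), (8) and Lemma 2(b) hold from $s_0$ on.

Suppose that they do, and that an agent of $S$ errs at a time $q\ge t$. Then $y^+(q)\ge Z_a(q)>z_*$. The monotonicity in Part 1 gives
$$Z_a(q)\le y^+(s)\le Z_a(s)+\varepsilon s^{-\kappa_a},\qquad s_0\le s\le s_1 .$$
By (4), $|Z_a(q)-z_a|=O(t^{-\kappa_a}\log t)$, which is at most $\varepsilon s^{-\kappa_a}$ for large $t$. Applying (4) at time $s$, we obtain
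$$B(x)\ge\psi_a(s)-4\varepsilon s^{-\kappa_a},\qquad V(s+1)\le x\le V(s).$$

If $c_a$ is finite, then $\kappa_a=\gamma$. If $c_a=\infty$, then $\psi_a(s)$ is a positive multiple of $s^{-\kappa_a}$ and $\kappa_a<\gamma$. In both cases the right side exceeds $c'\sqrt x$, for small $\varepsilon$ and large $t$. So $B(x)>c'\sqrt x$ on $[V(s_1),V(s_0)]$. By Lemma 4, this has probability at most
$$\big(V(s_1)/V(s_0)\big)^{\nu(c')/2}=O\big(t^{-(1-2\eta)\gamma\nu(c')}\big).$$
Errors outside $S$ are symmetric. Letting $\eta\downarrow0$ and $c'\uparrow c$ proves the upper bound.

**Part 3: lower bound.** We may assume $c=c_a<\infty$. For constants $t_0\ge t_*$ and $M$, let $G(t)$ be the event that

- $Z_i(q)-\alpha(q)\ge z_a$ for all $i\in S$ and $t_0\le q\le t$;
- $\phi(t_0)\le\mathbf 1$;
- $\|v(s)\|\le M$ for $2\le s<t_0$.

This event is independent of $v(1)$. Take $t_0$ so large that $\Phi(t_0,2)$, whose rows sum to one, has positive entries. On $G(t)$, the vector $w(t_0)$ differs from $\beta_0\Phi(t_0,2)v(1)$ by at most a constant. Hence there is a constant $M'$ such that $G(t)$ and $v(1)\ge M'\mathbf 1$ imply $y^-(t_0)\ge z_a$. Lemma 1 then gives $y^-(t)\ge z_a$.

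If also $T\le t$, then $W=\bar y(t)\ge z_a$, which has probability zero by (9). Therefore
$$\mathbf P(T>t)\ge\mathbf P\big(v(1)\ge M'\mathbf 1\big)\,\mathbf P(G(t)),\tag{10}$$
and the first factor is positive and independent of $t$.

If $c_a=-\infty$, then (4) gives $Z_a(q)-z_a\sim|\psi_a(q)|\gg\alpha(q)$ almost surely. For large $t_0$ and $M$, the intersection of all $G(t)$ has positive probability. Thus $\mathbf P(T=\infty)>0$.

If $c_a$ is finite, fix $c'>c_a$ and write $\nu'=\nu(c')$. Define
$$E(q,t)=\{B(x)>c'\sqrt x\text{ on }[V(t),V(q)]\},\qquad N(q)=\{\|\xi(q)\|>\varepsilon q^{-\gamma}\}.$$
On $E(t_0,t)\setminus\bigcup_{q=t_0}^tN(q)$, Lemma 3(ii) gives, for $t_0\le q\le t$,
$$Z_a(q)-z_a\ge(c'-c_a-o(1))\sqrt{V(q)}-\varepsilon q^{-\gamma},\qquad \phi(q)\le o(1)\mathbf 1,$$
with deterministic $o(1)$ terms. For small $\varepsilon$ and large $t_0$, the first two conditions of $G(t)$ follow.

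Now $E(t_0,t)\subset E(q,t)$, and $E(q,t)$ is independent of $N(q)$. Also, $E(t_0,t)$ is independent of the third condition of $G(t)$, which has probability at least $1/2$ for large $M$. By Lemma 4,
$$\mathbf P(G(t))\ge V(t)^{\nu'/2}\Big(\tfrac12K_{c'}V(t_0)^{-\nu'/2}-\sum_{q\ge t_0}\mathbf P(N(q))\,V(q)^{-\nu'/2}\Big).$$
By Lemma 3(iii), $\mathbf P(N(q))$ decays faster than every power of $q$. The bracket is therefore positive for large $t_0$. Then (10) bounds $\mathbf P(T>t)$ below by a positive multiple of $t^{-\gamma\nu(c')}$, and we let $c'\downarrow c$.

Finally, if $c>-\infty$, then $\nu(c)>0$, and Part 2 gives $T<\infty$ almost surely. ∎

### 4.3 Proof of Theorem 2

Run all values of $\Delta$ with the same noise. For any level $X$, write $\hat X=(X-z_b)/\Delta$.

**Part 1: rescaling.** Let $\mu\ge\gamma$, so that $\kappa_0=\kappa_a=\kappa_b=\gamma$. Define $U,\Lambda,x^*,\omega,\zeta$ from the standard Brownian motion $x\mapsto B(\Delta^2x)/\Delta$, and let
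$$t(x)=\min\{t:V(t)\le\Delta^2x\}.$$
Smaller $x$ thus means later time.

Fix $x_0>0$. As $\Delta\to0$ we have $t(x_0)\to\infty$. For $t\ge t(x_0)$ we have $t^{-\gamma}=O(\Delta)$ and $\alpha(t)=o(\Delta)$, and the mesh of the points $V(t)/\Delta^2$ tends to zero. All data other than $z_b$ stay at a fixed distance from $z_a$, and $\phi\to0$. So for small $\Delta$, only $Z_a$ and $Z_b$ attain the extrema over agents in Lemmas 1 and 2(a).

Apply (4), then Lemma 2(a) at time $t(x')$, and then Lemma 1. We obtain random errors $r_\Delta\to0$ in probability such that, for all $0<x\le x'\le x_0$,
$$|\hat Z_a(t(x))-U(x)|\le r_\Delta,\qquad|\hat Z_b(t(x))-\Lambda(x)|\le r_\Delta,\tag{11}$$
$$\hat y^+(t(x))\le\max\Big\{U(x'),\max_{[x,x']}\Lambda\Big\}+r_\Delta,\tag{12}$$
$$\hat y^-(t(x))\ge\min\Big\{\Lambda(x'),\min_{[x,x']}U\Big\}-r_\Delta.\tag{13}$$

**Part 2: convergence in (a).** We first record some almost sure properties of the limit paths. By the law of the iterated logarithm, $\Lambda$ is unbounded above and takes positive values arbitrarily near $0$. In particular $0<x^*<\infty$.

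By minimality of $x^*$, at least one of $U(x^*)$ and $\Lambda(x^*)$ equals $\omega$. If both did, $\Lambda$ would be at its running maximum at the deterministic time $(c_a+c_b)^{-2}$, which has probability zero. By symmetry, we consider only the case $U(x^*)=\omega>\Lambda(x^*)$.

Take a rational $x_1>x^*$ with $\Lambda<\omega$ on $[x^*,x_1]$. By Lemma 5, $\Lambda$ attains its maximum $\omega$ on $[0,x_1]$ at a single point, which lies in $(0,x^*)$. Minimality of $x^*$ then forces $U>\omega$ on $[0,x^*)$, so this point is $\zeta$. By the strong Markov property at $x^*$, there is $x_2\in(x^*,x_1)$ with $U(x_2)<\omega$.

Work on the event $\{x^*<x_0\}$ and choose $x_1<x_0$. Use (12) with $x'=x^*$ and (13) with $x'=\zeta$. This gives
$$|\hat y_i(t(x))-\omega|\le r_\Delta\quad\text{for all }i\text{ and }x\le\zeta,\qquad\text{so}\qquad|\hat W-\omega|\le r_\Delta .$$

Let $0<\varepsilon<\min\{\zeta,x^*-\zeta\}$. On $[0,\zeta-\varepsilon]$, both $U-\omega$ and $\omega-\Lambda$ are bounded below by a positive number. When $r_\Delta$ is less than half of it, (11) shows that $T\le t(\zeta-\varepsilon)$.

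Next use (12) with $x=\zeta+\varepsilon$ and $x'=x_2$. The maximum on its right side is strictly below $\omega$. For small $r_\Delta$ it follows that $y^+(t(\zeta+\varepsilon))<W$. Without errors $y^+$ cannot increase, so $T>t(\zeta+\varepsilon)$.

The smallness required of $r_\Delta$ depends only on $\varepsilon$ and on the rescaled Brownian path, whose law does not depend on $\Delta$. Since $x_0$ is arbitrary, $V(T)/\Delta^2-\zeta\to0$ and $\hat W-\omega\to0$ in probability. The asymptotics of $V$ give the stated convergence.

**Part 3: the explicit law.** If $\mu>\gamma$, then $c_a=c_b=0$. Write $B$ for the rescaled Brownian motion. Now $x^*$ is the time at which the range of $B$ reaches $1$, and $\omega$ is its maximum at that time. For $r\in(0,1)$, the event $\omega\ge r$ is, up to a null set, the event that $B$ hits $r$ before $r-1$. This has probability $1-r$, so $\omega$ is uniform.

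Condition on $B$ up to time $x$, with maximum $M$ and minimum $m$. The event $\zeta>x$ requires that $M-m<1$ and that both extremes be exceeded before $x^*$. Suppose $M-m<1$. By the gambler's ruin formula, $M$ is not exceeded with probability $M-B(x)$, and $m$ is not exceeded with probability $B(x)-m$. These events are disjoint. Hence
$$\mathbf P(\zeta>x)=\mathbf E\big[\max\{1-(M-m),0\}\big]=\int_0^1\mathbf P\big(r+B\text{ stays in }(0,1)\text{ up to time }x\big)\,dr .$$
The sine expansion of the heat equation on $(0,1)$ gives (2).

**Part 4: proof of (b).** Let $\mu<\gamma$, and redefine
$$t(x)=\min\{t:\alpha(t)/\beta(t)\le\Delta x\},\qquad U(x)=1-u_ax,\qquad\Lambda(x)=-u_bx .$$
Now $\kappa_0=\mu$ and $R(t)=o(t^{-\mu})$, so the argument of Part 1 again gives (11)–(13).

If $u_a>0>u_b$, the two lines meet at $x^*=1/(u_a-u_b)$. Using $x'=x^*$ in both (12) and (13), we find as before that $T\le t(x^*-\varepsilon)$ with probability tending to one.

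Suppose that $T\le t(x^*+2\varepsilon)$, and let $s=t(x^*+\varepsilon)$. Then (3) is pure averaging during a fixed fraction of the rounds before $s$. Lemma 3(i) and (iv) give $y^+(s)-y^-(s)=o(\Delta)$. On the other hand, $e(s)=0$ requires
$$y_b(s)-y_a(s)\ge Z_b(s)-Z_a(s)\ge\big(\varepsilon(u_a-u_b)-2r_\Delta\big)\Delta .$$
Hence $\mathbf P(T\le t(x^*+2\varepsilon))\to0$, which proves (b).

**Part 5: proof of (c).** By symmetry, assume $u_a<0$. By (4), there is a finite random time $\Theta\ge t_*$, not depending on $\Delta$, after which
$$Z_i(t)-\alpha(t)\ge z_a+\tfrac12|\psi_a(t)|,\qquad i\in S .$$
By Lemma 1, if $y^-(t)\ge z_a$ at some $t\ge\Theta$, then $W=z_a$.

Suppose first that $u_b<0$. Then (13) with $x=x'=2/|u_b|$ gives $\hat y^-(t(x))>1$ with probability tending to one. So $\mathbf P(W=z_a)\to1$, and (9) completes this case.

Now suppose that $u_b>0$. Enlarge $\Theta$ so that, for all small $\Delta$, also $Z_i(t)+\alpha(t)\le z_b-\frac12|\psi_b(t)|$ for $i\notin S$. Put $f_i=\max\{y_i-z_a,0\}$. By (3) and convexity, $f(t+1)\le Q(t)f(t)$ for $t\ge\Theta$.

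On $\{z_b<W<z_a\}$, the vector $f(t)$ has a zero coordinate at every $t\ge\Theta$. The entries of $\Phi(t',t)$ are at least $1/(2n)$ for large $t$, so
$$\max_if_i(t')\le\big(1-\tfrac1{2n}\big)\max_if_i(t).$$
Thus $f$ decays faster than every power of $t$, uniformly in $\Delta$. An error of an agent $i\in S$ requires $f_i(t)\ge\frac12|\psi_a(t)|$, and the agents outside $S$ are symmetric. On this event, therefore, $T\le\Theta'$ for a finite random time $\Theta'$ that does not depend on $\Delta$. By (9),
$$\mathbf P(T<\infty)\le\frac{\Delta}{\sqrt{2\pi V(t)}}+\mathbf P(\Theta'>t).$$
Let $\Delta\to0$ and then $t\to\infty$. ∎

## 5. Examples

The values in this section are computed from the theorems, not simulated. We take $\tau_1=1$ and $k=1$.

Consider the path $1-2-3-4$ with the largest measurement at agent $1$. Then $u=(7,1,-3,-5)/8$. The exponent $\tau_2=0.505$, used in the experiments of Zhang and Vasconcelos (2023), is unsuitable at our quantile level, since it gives $\mathbf P(T>t)=t^{-0.005+o(1)}$.

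For $\tau_2=3/4$ we have $\chi=2\alpha_0/(\sqrt3\,\beta_0^2\sigma)$, and the outcome depends on where the runner-up sits.

- If $b=4$, then $c=5\chi/8$. We have $\nu(c)=4$ at the largest zero $\sqrt{3+\sqrt6}$ of the fourth Hermite polynomial. Hence $\mathbf E[T]$ is finite when $\alpha_0/(\beta_0^2\sigma)$ is above $\frac{4}{5}\sqrt{9+3\sqrt6}\approx3.23$, and infinite when it is below.
- If $b=2$, then $c=-\chi/8$. Here better links make the tail heavier, and the tail exponent tends to $0$ as $\sigma\to0$.

For $\tau_2>3/4$, the first placement gives a settling time with all moments finite. The second fails to settle with positive probability, and this probability tends to one as $\Delta\to0$.

The higher potentials also matter. On the five-cycle with $a=1$ and $b=2$, we have $u=(2,0,-1,-1,0)/5$, so $u_b=0$, while $u^{(2)}_b=1/25$. For this placement the critical exponent moves from $\tau_2=3/4$ to $\tau_2=5/6$.

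## 6. Conclusion

We have determined how long distributed quantile inference takes to reach its final top-$k$ decision when it runs with no offset and no knowledge of the gap. One margin, the ratio of a graph potential to the remaining noise, fixes the tail exponent. A two-wall Brownian problem gives the small-gap law.

Our results concern this algorithm with Gaussian noise and power-law steps. The order $\Delta^{-4}$ is not a lower bound for other protocols, and the agents cannot observe $T$ itself. Natural next steps are to treat other noise laws and to let the network grow as the gap shrinks.

## 7. Auxiliary Lemmas

**Lemma 3.** *In the notation of Section 4.1:*

*(i) $\|\Phi(t,s)\Pi\|\le Ce^{-\lambda_2(t-s)\beta(t)}$ for $1\le s\le t$. For $r>0$ and $m\in\{1,2\}$, we have $\sum_{s<t}\|\Phi(t,s+1)\Pi\|^m s^{-r}=O(t^{\tau_2-r})$.*

*(ii) $h_i(t)=\psi_i(t)+o(t^{-\kappa_i})$.*

*(iii) For every $\varepsilon>0$, eventually $\|\xi(t)\|\le\varepsilon t^{-\gamma}$ and the last two bounds of (4) hold.*

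*(iv) Almost surely $y^+(t)-y^-(t)=O(t^{-\mu})$, uniformly over bounded data.*

*Proof.* (i) For $q\ge t_*$ the eigenvalues of $Q(q)$ lie in $[0,1]$, so $\|Q(q)\Pi\|=1-\lambda_2\beta(q)$. Earlier factors contribute a constant. For the sum, the terms with $s\le t/2$ are smaller than every power of $t$, and the others are bounded by a geometric series.

(ii) Choose $J\ge\max_ij_i$ with $\mu_{J+1}\ge\tau_1$, and let $F(t)=\sum_{j=1}^J\theta_jt^{-\mu_j}u^{(j)}$. The definitions of $\theta_j$ and $\mu_j$ give
$$\beta(t)LF(t)=\alpha(t)\Pi\mathbf 1_S+\sum_{j<J}\theta_j\mu_jt^{-\mu_j-1}u^{(j)} .$$
Taylor expansion of $F(t+1)-F(t)$ then yields
$$F(t+1)-Q(t)\big(F(t)+\alpha(t)\Pi\mathbf 1_S\big)=O\big(t^{-\mu_J-1}+t^{-2}+\alpha(t)\beta(t)\big)=O(t^{-\tau_1-\tau_2}).$$
All these vectors are orthogonal to $\mathbf 1$. By (i), $h(t)-F(t)=O(t^{-\tau_1})=o(t^{-\gamma})$. The leading term of $F_i$ is $\psi_i$.

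(iii) By (i), the coordinates of $\xi(t)$ are centered Gaussians of variance $O(t^{-\tau_2})=O(t^{-2\gamma-(1-\tau_2)})$. Also $V(t)-V(t')=O(t^{-2\gamma-(1-\rho)})$ and $V(t)=O(t^{-2\gamma})$. By Gaussian tails and the reflection principle, each bound fails at time $t$ with probability smaller than every power of $t$. A union bound shows that the last failure time has all moments.

(iv) By (3), $\Pi y(t)=\Phi(t,2)\Pi w(2)+\sum_{s=2}^{t-1}\alpha(s)\Phi(t,s)\Pi e(s)$. Apply (i). ∎

**Lemma 4** (square-root boundaries; see Breiman, 1967; Uchiyama, 1980; Perkins, 1983). *For real $c$, the number $\nu(c)/2$ is the principal Dirichlet eigenvalue of $f\mapsto-\frac12(f''-xf')$ on $(c,\infty)$, in $L^2$ of the standard Gaussian measure. The function $\nu$ is continuous and strictly increasing, with limits $0$ and $\infty$. It equals the integer $m\ge1$ at the largest zero of the Hermite polynomial $\mathrm{He}_m$. There is $K_c>0$ such that, for $0<x_1\le x_2$,*
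$$K_c\,(x_1/x_2)^{\nu(c)/2}\le\mathbf P\big(B(x)>c\sqrt x\text{ on }[x_1,x_2]\big)\le(x_1/x_2)^{\nu(c)/2}.$$

To obtain the display from the spectral statement, note that $e^{-s/2}B(e^s)$ is a stationary Ornstein–Uhlenbeck process. The probability equals $\langle1,\mathcal P_s1\rangle$, where $s=\log(x_2/x_1)$ and $\mathcal P$ is the semigroup killed at $c$. The spectral theorem gives both bounds, with $K_c=\langle1,f_0\rangle^2$ for the normalized positive eigenfunction $f_0$.

**Lemma 5** (Lemma 2.6, Kim and Pollard, 1990). *Let $X$ be a Gaussian process with continuous paths on a compact interval, with $\operatorname{Var}(X(s)-X(t))\neq0$ for $s\ne t$. Then $X$ almost surely attains its maximum at a single point.*
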